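# Uniqueness and stability of propagation-based phase contrast imaging for objects of finite area

Claude

*Autonomous unpublished manuscript*

**Abstract.** In propagation-based phase contrast imaging, a sample is reconstructed from the intensity of a wave that has passed through it and travelled a finite distance. One such hologram is known to determine every compactly supported object. We ask whether the sample has to be bounded at all, and find that what matters is the area it covers. Under plane wave illumination, one hologram determines every square-integrable object that vanishes outside a set of finite measure, even if this set is unknown, unbounded and dense. The full nonlinear problem is Lipschitz stable, with an explicit constant that, for thin non-amplifying samples, depends on the area alone. The same estimate separates the waves scattered at finitely many depths, so that one hologram also determines a stack of multiply scattering screens wherever they are illuminated. Uniqueness fails once the area within radius $R$ is allowed to tend to infinity, however slowly. The proof uses no analyticity of the data. It rests on a quantitative uncertainty principle for translation-invariant operators.

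## 1. Introduction

A sample placed in a coherent beam changes the amplitude and the phase of the wave. After free propagation, the scattered wave interferes with the unscattered one, and a detector records the resulting intensity, the in-line hologram [21]. Recovering the complex-valued object from this real-valued pattern requires prior information. The usual assumption is that the sample leaves part of the beam undisturbed.

For compactly supported objects, Jonas and Louis [11] proved uniqueness from two holograms. Maretzke [15] showed that one suffices, by extending the data to an entire function and separating its terms according to their growth. Maretzke and Hohage [17] proved that the *linearized* problem is Lipschitz stable for objects supported in a strip. Their constant is exponential in the Fresnel number of the strip, that is, in its squared width. Later work treats finite detectors [16], the Helmholtz equation [20] and partial coherence [9], again for bounded samples.

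These results all restrict how far the sample extends. For a spray of droplets or a sparse culture of cells, this is a poor measure of size: such a sample may be spread over the whole field while covering little of it. Practical criteria in holography also involve the share of the illuminated area taken up by the object [14]. This suggests the question studied here: *is the single-hologram problem governed by the area of the object, regardless of its diameter and shape?*

For the linearized problem with one thin screen, the answer can be read off from the literature. Theorem 3 of [17] reduces it to an uncertainty principle for the Fourier transform, which holds for all sets of finite measure by the theorems of Benedicks [3], Amrein and Berthier [1], Nazarov [18] and Jaming [10]. This reduction does not cover the quadratic term of the hologram. If the object vanishes outside $\Omega$, that term has its spectrum in a multiple of $\Omega-\Omega$, which can be the whole space even when $\Omega$ has tiny measure. The data need not be analytic either, so the method of [15] does not apply.

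We write $|\Omega|$ for the measure of a set, $\Omega^c$ for its complement, $\|\cdot\|$ for the $L^2$-norm and $\|f\|_\Omega:=\|1_\Omega f\|$. All sets are measurable. The *area* of a function $f$ is $|\{f\neq0\}|$, with no closure taken. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$, and the Fresnel propagator $\mathcal D_d$ is the Fourier multiplier $e^{-i\pi d\xi^2}$. The letter $C$ denotes absolute constants, which may change from line to line. Our main result is the following.

**Theorem 1.** *Let $m,K\in\mathbb N$, let $0=d_0<d_1<\dots<d_K$ with $d_j-d_{j-1}\ge1$, and let $p\in1+L^2(\mathbb R^m)$. For $h=(h_1,\dots,h_K)\in L^2(\mathbb R^m)^K$ define*
$$\Psi(h)=p+\sum_{j=1}^K\mathcal D_{d_j}h_j,\qquad F(h)=|\Psi(h)|^2,\qquad F_{\rm lin}(h)=F(h)-|\Psi(h)-p|^2 .$$
*Let $\Omega_1,\dots,\Omega_K,U\subset\mathbb R^m$ satisfy $\sum_j|\Omega_j|\le S<\infty$ and $|U^c|<\infty$. Then, whenever $\|\Psi(h)-1\|\le M$ and $\|\Psi(\tilde h)-1\|\le M$,*
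$$\|h-\tilde h\|\le e^{CN^2}\Big(\big\|F(h)^{1/2}-F(\tilde h)^{1/2}\big\|_U+\sum_{j=1}^K\|h_j-\tilde h_j\|_{\Omega_j^c}\Big),\tag{1}$$
*where $N=1+S\,(S+M^2+|U^c|)$. The same estimate holds with $F$ in place of $F^{1/2}$. With $M:=\|p-1\|$, it also holds for $F_{\rm lin}$ and all $h,\tilde h$.*

*In particular, $h\mapsto F(h)|_U$ and $h\mapsto F_{\rm lin}(h)|_U$ are injective on the set of all $h$ whose components have finite area.*

Here $p$ is the field of the empty beam at the detector, $h_j$ is the wave scattered at distance $d_j$, and $U^c$ is a region of missing data. For $K=1$ and $p=1$, the maps $F$ and $F_{\rm lin}$ are the plane wave operators of [15]. The constant $C$ depends neither on $m$ nor on $K$. For $K\ge2$, we know of no earlier uniqueness proof even for compact supports, although such reconstructions have been carried out numerically [13].

The second result shows that the hypotheses are needed. Let $B_R$ be the ball of radius $R$ about the origin.

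**Theorem 2.** *Let $K=1$, $d_1=1$ and $p=1$.*

*(a) For every nondecreasing unbounded $\omega:(0,\infty)\to(0,\infty)$ there is $0\ne h\in L^2(\mathbb R^m)$ with $F(h)=F(-h)$ and $|\{h\ne0\}\cap B_R|\le\omega(R)$ for all large $R$.*

*(b) For every bounded $U$ there is $0\ne h\in L^2(\mathbb R^m)$ of area at most $1$ with $F(h)=F(0)$ on $U$.*

*(c) Let $U=\mathbb R^m$ and consider only objects of finite area. For $M=1$ and large $S$, the best constant in (1) is at least $\exp(c_mS^{2/m})$, where $c_m>0$. For $S=1$, it is unbounded as $M\to\infty$.*

The starting point of the proof of Theorem 1 is the idea of Amrein and Berthier [1]: a function of finite area has many independent translates whose supports have a union of finite measure. Their argument has been extended to other transforms and flows [6, 8], but it yields a constant that depends on the sets in an uncontrolled way. Theorem 7 below gives a quantitative version in which only the measure enters.

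Section 2 describes the imaging model and the consequences of Theorem 1. Section 3 contains the Fourier analysis, and section 4 the proofs of Theorems 1 and 2.

## 2. Physical problem

Consider a paraxial wave of wavelength $\lambda$ with $m$ lateral coordinates, measured in units of a length $\ell$. Propagation over a distance $z$ acts on its envelope by $\mathcal D_d$ with $d=\lambda z/\ell^2$ [21]. Any finite set of distinct positive distances therefore satisfies the spacing condition of Theorem 1 once $\ell$ is small enough.

The operators $\mathcal D_d$, $d\in\mathbb R$, form a unitary group on $L^2(\mathbb R^m)$ and extend to $1+L^2(\mathbb R^m)$ by $\mathcal D_d1=1$. They satisfy $\overline{\mathcal D_dg}=\mathcal D_{-d}\bar g$. For $d\ne0$ and $w_d(x):=e^{i\pi x^2/d}$, we have
$$\mathcal D_dg(x)=(id)^{-m/2}\,w_d(x)\,\widehat{w_dg}(x/d).\tag{2}$$
In particular, the integral kernel of $\mathcal D_d$ has constant modulus $|d|^{-m/2}$.

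A thin sample multiplies the incident wave by its transmission function $O$. This function equals $1$ wherever the rays miss the sample, and $|O|\le1$ if the sample does not amplify the wave. For a plane wave and $\ell^2=\lambda z$, the hologram is $I=|\mathcal D_1O|^2=F(O-1)$.

**Corollary 3 (Stability in terms of area).** *Let $|O|,|\tilde O|\le1$, and let $O-1$ and $\tilde O-1$ have area at most $S$. Then the holograms satisfy*
$$e^{-C(1+S)^4}\,\|O-\tilde O\|\le\big\|I^{1/2}-\tilde I^{1/2}\big\|\le\|O-\tilde O\|.$$

*Proof.* The upper bound follows from unitarity. For the lower bound, apply Theorem 1 with $\Omega_1=\{O\ne1\}\cup\{\tilde O\ne1\}$, $U=\mathbb R^m$ and $M=2\sqrt S$. Then $N\le1+12S^2$. ∎

For $m=2$, the number $S$ is the physical area divided by $\lambda z$. It is a Fresnel number that disregards the gaps in the sample. The corollary does not assume weak scattering, smoothness or knowledge of the support. By contrast, phase retrieval on an entire infinite-dimensional Hilbert space is never uniformly stable [4].

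A thick sample is commonly modelled by a stack of thin screens [5]. Let bounded transmission functions $O_1,\dots,O_K$ be placed at distances $d_1<\dots<d_K$ from the detector. We say that the stack has *finite area* if every $O_j-1$ does. The wave $\Phi_j$ arriving at screen $j$, and the hologram $I$, are given by
$$\Phi_K=\mathcal D_{-d_K}p,\qquad \Phi_{j-1}=\mathcal D_{d_j-d_{j-1}}(O_j\Phi_j),\qquad I=|\Phi_0|^2 .$$
This model includes multiple forward scattering. Set $h_j:=(O_j-1)\Phi_j$. By induction, each $h_j$ is square-integrable with finite area, and
$$\Phi_j=\mathcal D_{-d_j}p+\sum_{k>j}\mathcal D_{d_k-d_j}h_k .\tag{3}$$
Hence $I=F(h)$. Inserting an empty screen $O=1$ changes nothing, so any two stacks can be written with a common list of distances.

**Corollary 4 (Uniqueness for stacks of screens).** *Let two stacks of finite area be illuminated by the same probe $p\in1+L^2(\mathbb R^m)$, and write them with a common list of distances. If their holograms agree outside a set of finite measure, then for every $j$*
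$$\Phi_j=\tilde\Phi_j,\qquad O_j=\tilde O_j\quad\text{a.e. on }\{\Phi_j\neq0\}.$$
*If moreover $p=1$ and all $O_j-1$ have compact support, then $O_j=\tilde O_j$ a.e. In this case one hologram determines the number, the positions and the transmission functions of the non-empty screens.*

*Proof.* After rescaling, Theorem 1 gives $h=\tilde h$. Then $\Phi_j=\tilde\Phi_j$ by (3), and so $(O_j-\tilde O_j)\Phi_j=0$. Under the additional assumptions, (2) and (3) show that $\Phi_j$ is real-analytic and tends to $1$ at infinity. Its zero set therefore has measure zero. ∎

For known distances, this recovery is also stable. Indeed,
$$(O_j-\tilde O_j)\Phi_j=(h_j-\tilde h_j)-(\tilde O_j-1)(\Phi_j-\tilde\Phi_j),$$
and both terms on the right are controlled by (1) and (3).

We end this section with two remarks on less ideal setups. First, (1) restricts only the *difference* $h-\tilde h$. A change of finite area is therefore detectable within an arbitrary square-integrable object. Second, the probe need not approach a plane wave at infinity. The proof uses $p$, $M$ and $U$ only through the measure of the set $X$ in (10). Hence $F$ remains injective on objects of finite area for every measurable $p$ with $|p-1|\le1/8$ outside a set of finite measure.

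## 3. Mathematical preliminaries

The only deep result we quote is Nazarov's form of Turán's lemma.

**Theorem 5 (Turán–Nazarov inequality [18]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $q(t)=\sum_{j=1}^kc_je^{2\pi i\xi_jt}$ with $c_j\in\mathbb C$ and $\xi_j\in\mathbb R$. Let $\Delta$ be a bounded interval and let $W\subset\Delta$ have positive measure. Then*
$$\sup_\Delta|q|\le\Big(\frac{C_0|\Delta|}{|W|}\Big)^{k-1}\sup_W|q|.$$

The bound does not depend on the frequencies. This is what will allow us to treat sets with structure on arbitrary scales.

Let $Y$ be a $\sigma$-finite measure space and let $Z=\mathbb R\times Y$ carry the product measure. We identify $L^2(\Omega)$ with the functions in $L^2(Z)$ that vanish outside $\Omega$. Translations act on the first variable:
$$\tau_tf(z,y)=f(z+t,y).$$
For $T>0$, let $\mathcal P_T$ be the partition of $\mathbb R$ into the intervals $[lT,(l+1)T)$, $l\in\mathbb Z$.

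The first lemma says that a function with nearly dependent translates is locally close to short exponential sums. The frequencies are chosen by the volume sampling method of Deshpande, Rademacher, Vempala and Wang [7]. A related selection of frequencies is used in [2].

**Lemma 6 (Approximation by exponential sums).** *Let $f\in L^2(Z)$, $n\ge2$, $T>0$ and $\varepsilon\ge0$. Suppose that for all $t_1,\dots,t_n\in[0,2T]$, one of the functions $\tau_{t_j}f$ lies within distance $\varepsilon$ of the span of the others. Then there is a space $V$, spanned by $n-1$ exponentials $e_\xi(t)=e^{2\pi i\xi t}$ with real $\xi$, such that*
$$\int_Y\sum_{\Delta\in\mathcal P_T}r(\Delta,y)^2\,dy\le2n\varepsilon^2,\qquad r(\Delta,y):=\min_{q\in V}\|f(\cdot,y)-q\|_{\Delta}.\tag{4}$$

*Proof.* We may assume $f\ne0$. Let $\mu$ be normalized Lebesgue measure on $[0,2T]$. With the Fourier transform taken in the first variable, define the finite measure
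$$d\nu(\xi)=\Big(\int_Y|\hat f(\xi,y)|^2dy\Big)d\xi .$$
Then $\langle\tau_tf,\tau_{t'}f\rangle=\int e^{2\pi i\xi(t-t')}d\nu(\xi)$.

Let $\Gamma(v_1,\dots,v_k)$ denote the Gram determinant of vectors in an $L^2$-space. It is symmetric in its arguments and satisfies the standard identities
$$\Gamma(v_1,\dots,v_k)=\frac1{k!}\int\big|\det\big(v_a(s_b)\big)_{a,b}\big|^2\,ds_1\cdots ds_k,\tag{5}$$
$$\Gamma(v_1,\dots,v_k)=\Gamma(v_1,\dots,v_{k-1})\,\operatorname{dist}\big(v_k,\operatorname{span}(v_1,\dots,v_{k-1})\big)^2.\tag{6}$$
Apply (5) once in $L^2(\nu)$ and once in $L^2(\mu)$, both times to the matrix $(e^{2\pi i\xi_bt_a})_{a,b}$. Fubini's theorem gives
$$\gamma_k:=\int\Gamma(\tau_{t_1}f,\dots,\tau_{t_k}f)\,d\mu^k(t)=\int\Gamma(e_{\xi_1},\dots,e_{\xi_k})\,d\nu^k(\xi),$$
where the last Gram determinant is taken in $L^2(\mu)$. We have $\gamma_k>0$, because $\nu$ is nonzero and has no atoms, and distinct exponentials are linearly independent.

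By (6) and the hypothesis, the Gram determinant of $n$ translates is at most $\varepsilon^2$ times the sum of the $n$ Gram determinants obtained by omitting one of them. Hence $\gamma_n\le n\varepsilon^2\gamma_{n-1}$.

For $\Xi=(\xi_1,\dots,\xi_{n-1})$, put $V_\Xi=\operatorname{span}(e_{\xi_1},\dots,e_{\xi_{n-1}})$ and
$$\rho(\Xi)=\int\operatorname{dist}_{L^2(\mu)}(e_\xi,V_\Xi)^2\,d\nu(\xi).$$
Using (6) again, we get
$$\gamma_n=\int\rho(\Xi)\,\Gamma(e_{\xi_1},\dots,e_{\xi_{n-1}})\,d\nu^{n-1}(\Xi).$$
Thus $\gamma_n/\gamma_{n-1}$ is a weighted average of $\rho$, and some $\Xi$ has $\rho(\Xi)\le n\varepsilon^2$. Let $V=V_\Xi$.

For $\phi\in L^2(\mu)$, the function $z\mapsto\langle f(z+\cdot,y),\phi\rangle_{L^2(\mu)}$ has Fourier transform $\hat f(\xi,y)\langle e_\xi,\phi\rangle_{L^2(\mu)}$. Applying Plancherel's theorem and summing over an orthonormal basis of $V^\perp$, we obtain
$$\int_Z\operatorname{dist}_{L^2(\mu)}\big(f(z+\cdot,y),V\big)^2\,dz\,dy=\rho(\Xi)\le n\varepsilon^2 .$$
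If $\Delta\in\mathcal P_T$ and $z\in\Delta-T$, then $\Delta\subset[z,z+2T]$. Since $V$ is invariant under translations, the integrand at $(z,y)$ is at least $r(\Delta,y)^2/(2T)$. The intervals $\Delta-T$ are disjoint and have length $T$, so (4) follows. ∎

We can now prove the uncertainty principle behind Theorem 1. For a translation-invariant operator, it turns a lower bound up to finite codimension into a uniform lower bound.

**Theorem 7 (Uniform lower bounds from translation invariance).** *Let $A$ be a linear map from $L^2(Z)$ to a normed space, with $\|A\tau_tf\|=\|Af\|$ for all $t$ and $f$. Let $S>0$, $b\ge1$, and let $n\ge2$ be an integer. Suppose that for every $\Omega\subset Z$ with $|\Omega|\le11S$,*

*(i) $\|Af\|\le b\|f\|$ on $L^2(\Omega)$;*

*(ii) $\|Af\|\ge\frac12\|f\|$ on a subspace of $L^2(\Omega)$ of codimension less than $n$.*

*Then $\|f\|\le b^ne^{Cn^2}\|Af\|$ for every $f\in L^2(Z)$ of area at most $S$.*

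*Proof.* Let $\Omega=\{f\ne0\}$ with $|\Omega|\le S$, and let $T\in2^{\mathbb Z}$. A *cell* of length $T$ is a set $\Delta\times\{y\}$ with $\Delta\in\mathcal P_T$. We call it *sparse* if $\Omega$ fills at most half of its length. Let $E_T$ be the part of $\Omega$ that lies in sparse cells of length $T$.

By Lebesgue's density theorem on each line $\mathbb R\times\{y\}$, we have $1_{E_T}\to0$ a.e. as $T\to0$. Almost every such line meets $\Omega$ in finite measure, so $1_{E_T}\to1_\Omega$ a.e. as $T\to\infty$. By dominated convergence,
$$\lim_{T\to0}|E_T|=0,\qquad\lim_{T\to\infty}|E_T|=|\Omega|,\qquad\lim_{T\to\infty}\|f\|_{E_T}=\|f\|.\tag{7}$$
Put $\Lambda=(8n^3)^{1/2}\big(1+2(4C_0)^{n-2}\big)$. The first two steps prove the implication
$$|E_{T/2}|\le S/n\quad\Longrightarrow\quad\|f\|_{E_T}\le\Lambda\|Af\|.\tag{8}$$

*Step 1: the translates are nearly dependent.* Assume $|E_{T/2}|\le S/n$. Let $Q$ be the union of the cells of length $T/2$ that are not sparse. Then $|Q|\le2S$ and $\Omega\subset Q\cup E_{T/2}$. For $t_1,\dots,t_n\in[0,2T]$, all the functions $\tau_{t_j}f$ vanish outside
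$$\Omega'=\bigcup_{i=0}^4\big(Q-iT/2\big)\ \cup\ \bigcup_{j=1}^n\big(E_{T/2}-t_j\big),$$
where the shifts act on the first variable. We have $|\Omega'|\le10S+S=11S$.

The subspace of $L^2(\Omega')$ given by (ii) has codimension less than $n$. It therefore contains $\sum_jc_j\tau_{t_j}f$ for some coefficients with $\max_j|c_j|=1$. For these coefficients,
$$\Big\|\sum_jc_j\tau_{t_j}f\Big\|\le2\sum_j|c_j|\,\|A\tau_{t_j}f\|\le2n\|Af\|.$$
So Lemma 6 applies with $\varepsilon=2n\|Af\|$.

*Step 2: $f$ is small on sparse cells.* Let $\Delta\times\{y\}$ be a sparse cell of length $T$. Write $r=r(\Delta,y)$ and let $q\in V$ attain the minimum in (4). The function $f(\cdot,y)$ vanishes on a set $W_0\subset\Delta$ with $|W_0|\ge T/2$, so $\|q\|_{W_0}\le r$. By Chebyshev's inequality, $|q|\le2r/\sqrt T$ on a subset of $W_0$ of measure at least $T/4$. Theorem 5 gives $\|q\|_\Delta\le2(4C_0)^{n-2}r$, and hence
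$$\|f(\cdot,y)\|_\Delta\le\big(1+2(4C_0)^{n-2}\big)\,r(\Delta,y).$$
Square this, sum over the sparse cells and integrate in $y$. Since $2n\varepsilon^2=8n^3\|Af\|^2$, estimate (4) yields (8).

*Step 3: induction on the area.* We show for $k=1,\dots,n$ that
$$|\Omega|\le kS/n\quad\Longrightarrow\quad\|f\|\le(3b\Lambda)^k\|Af\|.\tag{9}$$
If $|\Omega|\le S/n$, then (8) applies for every $T$. Letting $T\to\infty$ gives $\|f\|\le\Lambda\|Af\|$.

Now let $k\ge2$ and $S/n<|\Omega|\le kS/n$. By (7), there is a smallest $T\in2^{\mathbb Z}$ with $|E_T|>S/n$, and (8) applies to this $T$. The function $f'=f-1_{E_T}f$ has area at most $(k-1)S/n$. By (i) and (8),
$$\|Af'\|\le\|Af\|+b\|f\|_{E_T}\le2b\Lambda\|Af\|.$$
The induction hypothesis for $f'$ gives
$$\|f\|\le\|f\|_{E_T}+\|f'\|\le\big(\Lambda+2b\Lambda(3b\Lambda)^{k-1}\big)\|Af\|\le(3b\Lambda)^k\|Af\|.$$
This proves (9). The theorem is the case $k=n$, since $3\Lambda\le e^{Cn}$. ∎

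For Theorem 2 we need functions of finite area whose Fourier transforms have large gaps. Such functions go back to Kargaev [12], and examples with a spectrum of density zero are due to Nazarov and Olevskii [19]. We prove the variant we need by a successive correction in the same spirit.

**Lemma 8 (Functions of finite area with thin spectrum).** *Let $\varphi\in C_c^\infty(\mathbb R)$, $R_0>0$, and let $\omega$ be nondecreasing and unbounded. There is $f\in L^2(\mathbb R)$ of area at most $1$ such that $\hat f=\varphi$ on $[-R_0,R_0]$ and $|\{\hat f\ne0\}\cap[-R,R]|\le\omega(R)$ for all large $R$.*

*Proof.* Put $\|\psi\|_*=\|(1+|x|)\psi\|$. Let $\|\psi\|_*<\infty$ and $0<\eta<1$. We claim that there is $a<\infty$ such that, for every sufficiently large integer $L$, we can write $\psi=u+v+\psi'$ with the following properties:

- $u$ has area at most $\eta$, and $\|u\|\le4\eta^{-1/2}(\|\psi\|_*+\eta)$;
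- $\hat v$ has area at most $a$ and vanishes on $[-L/2,L/2]$;
- $\|\psi'\|_*\le\eta$.

Choose a finite sum $\tilde\psi=\sum_l\psi_l$ with $\psi_l\in C_c^\infty((l,l+1))$ and $\|\psi-\tilde\psi\|_*\le\eta/2$. Let $\eta_l=\eta/(3(1+|l|)^2)$, and let $P_l$ be the $1$-periodic extension of $\eta_l^{-1}1_{[0,\eta_l)}$. Set
$$u(x)=\sum_l\psi_l(x)P_l(Lx).$$
Its area is at most $\sum_l\eta_l\le\eta$. As $L\to\infty$,
$$\|u\|^2\to\sum_l\eta_l^{-1}\|\psi_l\|^2\le12\eta^{-1}\|\tilde\psi\|_*^2,$$
which gives the first property.

The function $1-P_l$ has mean zero. Approximate it in $L^2(0,1)$ by a trigonometric polynomial $q_l$ without constant term. Then approximate $\psi_l$ in $\|\cdot\|_*$ by a function $\beta_l$ with $\hat\beta_l\in C_c^\infty(\mathbb R)$. For $v(x)=\sum_l\beta_l(x)q_l(Lx)$, we have
$$\|\tilde\psi-u-v\|_*\le\sum_l\Big((2+|l|)\|\psi_l\|_\infty\|1-P_l-q_l\|_{(0,1)}+\|q_l\|_\infty\|\psi_l-\beta_l\|_*\Big).$$
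The right side does not depend on $L$ and can be made at most $\eta/2$. Moreover, $\hat v$ is supported in a fixed number of intervals of fixed length, centred at nonzero multiples of $L$. This proves the claim.

Start from the function $\psi^{(1)}$ with Fourier transform $\varphi$, and apply the claim repeatedly with $\eta=2^{-k}$. This gives decompositions $\psi^{(k)}=u_k+v_k+\psi^{(k+1)}$ with area bounds $a_k$. Choose the integers $L_k\ge2R_0$ strictly increasing and so large that
$$\omega(L_k/2)\ge|\operatorname{supp}\varphi|+a_1+\dots+a_k .$$
For $k\ge2$ we have $\|u_k\|\le12\cdot2^{-k/2}$, and $\psi^{(k)}\to0$ in $L^2$. Hence
$$f:=\sum_ku_k=\psi^{(1)}-\sum_kv_k$$
converges in $L^2$. The first series shows that $f$ has area at most $1$. The second shows that $\hat f=\varphi$ on $[-R_0,R_0]$. If $L_k/2\le R<L_{k+1}/2$, only $\varphi,\hat v_1,\dots,\hat v_k$ contribute to $\hat f$ on $[-R,R]$, and their areas sum to at most $\omega(R)$. ∎

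## 4. Proof of the main results

The difference of two holograms is the interference term between the difference of the two waves and their mean. We freeze the mean as a coefficient $\sigma$, and regard the complex conjugate of each scattered wave as an independent wave coming from a negative distance. This leads to a complex-linear operator to which Theorem 7 applies.

Let $J=\{\pm1,\dots,\pm K\}$ and $d_{-j}:=-d_j$. Then $|d_j|\ge1$ and $|d_j-d_k|\ge1$ for distinct $j,k\in J$. Let $X\subset\mathbb R^m$ have finite measure, and let $\sigma$ be a measurable function with $|\sigma-1|\le1/4$ on $X^c$. For $g=(g_j)_{j\in J}\in L^2(\mathbb R^m)^J$ define
$$G_+=\sum_{j>0}\mathcal D_{d_j}g_j,\qquad G_-=\sum_{j<0}\mathcal D_{d_j}g_j,\qquad Ag=1_{X^c}\,\big(\bar\sigma G_++\sigma G_-\big).$$

**Lemma 9.** *Let $\mathcal H=\bigoplus_{j\in J}L^2(\Omega_j)$ with $\sum_{j\in J}|\Omega_j|\le s$. Then $\|Ag\|\le2\sqrt{1+s}\,\|g\|$ on $\mathcal H$. Moreover, $\|Ag\|\ge\frac12\|g\|$ on a subspace of $\mathcal H$ of codimension at most $64s^2+8s|X|$.*

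*Proof.* For $g\in\mathcal H$, unitarity gives
$$\|G_++G_-\|^2=\|g\|^2+\langle H_1g,g\rangle,\qquad\|G_+\|^2+\|G_-\|^2=\|g\|^2+\langle H_2g,g\rangle .$$
Here $H_1$ has the blocks $1_{\Omega_j}\mathcal D_{d_k-d_j}1_{\Omega_k}$ for $j\ne k$ and zero blocks on the diagonal. The operator $H_2$ keeps only those blocks with $jk>0$. By (2), all these kernels have modulus at most $1$, so $H_1$ and $H_2$ have Hilbert–Schmidt norm at most $s$. As $|\sigma|\le5/4$ on $X^c$,
$$\|Ag\|^2\le\tfrac{25}{8}\big(\|G_+\|^2+\|G_-\|^2\big)\le4(1+s)\|g\|^2 .$$

For the lower bound, note that on $X^c$
$$|Ag-(G_++G_-)|^2\le\tfrac18\big(|G_+|^2+|G_-|^2\big).$$
The inequality $|\alpha+\beta|^2\ge\frac12|\alpha|^2-|\beta|^2$ then yields
$$\|Ag\|^2\ge\tfrac38\|g\|^2+\langle Hg,g\rangle-\tfrac12\|H_3g\|^2,$$
where $H=\frac12H_1-\frac18H_2$ and $H_3g=1_X(G_++G_-)$.

The kernel of $H$ has modulus at most $1/2$, so $\|H\|_{\rm HS}^2\le s^2/4$. Thus at most $64s^2$ of its singular values exceed $1/16$. Likewise $\|H_3\|_{\rm HS}^2\le s|X|$, so at most $8s|X|$ of its squared singular values exceed $1/8$. If $g$ is orthogonal to all the corresponding right singular vectors, then
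$$\|Ag\|^2\ge\big(\tfrac38-\tfrac1{16}-\tfrac1{16}\big)\|g\|^2=\tfrac14\|g\|^2 .$$
This proves the lemma. ∎

The next lemma takes the place of the linear independence of Fresnel factors in [15, Lemma 6], where the coefficients are entire functions of order at most one.

**Lemma 10 (Stable independence of Fresnel waves).** *If the areas of the components $g_j$, $j\in J$, sum to at most $s$, then*
$$\|g\|\le\exp\big(C(1+s^2+s|X|)^2\big)\,\|Ag\|.$$

*Proof.* We may assume $s>0$. Let $Y=\mathbb R^{m-1}\times J$, with the measure $|d_j|\,dy$ on the $j$-th copy of $\mathbb R^{m-1}$. For $m=1$, each copy is a point of mass $|d_j|$. Define
$$(\mathcal Ug)(z,y,j)=(w_{d_j}g_j)(d_jz,y).$$
The map $\mathcal U:L^2(\mathbb R^m)^J\to L^2(Z)$ is unitary. It carries each space $\bigoplus_jL^2(\Omega_j)$ onto a space $L^2(\Omega)$ with $|\Omega|=\sum_j|\Omega_j|$, and every $\Omega\subset Z$ arises in this way.

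Applying $\tau_t$ to $\mathcal Ug$ shifts the first argument of $w_{d_j}g_j$ by $d_jt$. By (2), this multiplies $\mathcal D_{d_j}g_j(x)$ by
$$e^{2\pi i\,(d_jt)\,x_1/d_j}=e^{2\pi itx_1}.$$
This factor is the same for all $j\in J$, and it commutes with multiplication by $\sigma$, $\bar\sigma$ and $1_{X^c}$. Therefore
$$A\,\mathcal U^{-1}\tau_tf=e^{2\pi itx_1}\,A\,\mathcal U^{-1}f ,$$
so $A\,\mathcal U^{-1}$ has the invariance required in Theorem 7. By Lemma 9, hypotheses (i) and (ii) hold with $S=s$,
$$b=2\sqrt{1+11s},\qquad n=2+\big\lfloor64(11s)^2+88s|X|\big\rfloor .$$
Since $b\le Cn$ and $n\le C(1+s^2+s|X|)$, the assertion follows. ∎

*Proof of Theorem 1.* Write $\Psi=\Psi(h)$ and $\tilde\Psi=\Psi(\tilde h)$, and set
$$\sigma=\tfrac12(\Psi+\tilde\Psi),\qquad X=U^c\cup\{|\Psi-1|>\tfrac14\}\cup\{|\tilde\Psi-1|>\tfrac14\}.\tag{10}$$
Then $|\sigma-1|\le1/4$ on $X^c$, and $|X|\le|U^c|+32M^2$ by Chebyshev's inequality. Let $A$ be the operator defined by this $\sigma$ and this $X$.

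For $j=1,\dots,K$, put $g_j=h_j-\tilde h_j$ and $g_{-j}=\overline{g_j}$. Then $G_+=\Psi-\tilde\Psi$ and $G_-=\overline{G_+}$, so that
$$Ag=1_{X^c}\,\big(F(h)-F(\tilde h)\big).$$
We have $X^c\subset U$, and $|\Psi|+|\tilde\Psi|\le5/2$ on $X^c$. Hence
$$\|Ag\|\le\|F(h)-F(\tilde h)\|_U\qquad\text{and}\qquad\|Ag\|\le\tfrac52\big\|F(h)^{1/2}-F(\tilde h)^{1/2}\big\|_U.\tag{11}$$

Split $g=g'+g''$ with $g'_{\pm j}=1_{\Omega_j}g_{\pm j}$, and let $\theta=\sum_{j=1}^K\|g_j\|_{\Omega_j^c}$. Then $\|g''\|\le2\theta$ and $\|Ag''\|\le\frac52\theta$. Lemma 10 applies to $g'$ with $s=2S$, and $1+s^2+s|X|\le CN$. Therefore
$$\|h-\tilde h\|\le\|g'\|+\|g''\|\le e^{CN^2}\big(\|Ag\|+\tfrac52\theta\big)+2\theta .$$
Together with (11), this proves (1) and its version for $F$, after enlarging $C$.

For $F_{\rm lin}$, take $\sigma=p$ and $X=U^c\cup\{|p-1|>1/4\}$. Then $Ag=1_{X^c}(F_{\rm lin}(h)-F_{\rm lin}(\tilde h))$, and the same argument applies. Injectivity follows in both cases by choosing $\Omega_j=\{h_j\ne\tilde h_j\}$. ∎

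*Proof of Theorem 2.* We write $f^{\otimes m}(x)=f(x_1)\cdots f(x_m)$.

(a) Apply Lemma 8 with $\omega_1=\omega^{1/m}/4$ in place of $\omega$ and with $\varphi(0)\ne0$, so that $f\ne0$. The function $g=\overline{w_2}\,f^{\otimes m}$ has area at most $1$. By (2),
$$|\{\mathcal D_2g\ne0\}\cap B_R|\le\big(2\omega_1(R/2)\big)^m\le\omega(R)/2$$
for large $R$. Put $h=g-\overline{\mathcal D_2g}$. If $h=0$, replace $g$ by $ig$, which gives a nonzero $h$. The area of $h$ within $B_R$ is at most $1+\omega(R)/2\le\omega(R)$ for large $R$. Finally,
$$\mathcal D_1h=\mathcal D_1g-\overline{\mathcal D_1g}$$
is purely imaginary, so $|1+\mathcal D_1h|=|1-\mathcal D_1h|$.

(b) Let $U\subset B_R$. Apply Lemma 8 with $R_0=2R$ and a nonzero $\varphi$ supported in $(R,2R)$. Then $h=\overline{w_1}\,f^{\otimes m}$ is nonzero and has area at most $1$. By (2), $\mathcal D_1h=0$ on $B_R$.

(c) Let $g=\mathcal D_{-1}(ie^{-\pi x^2})$. Then $|g(x)|=2^{-m/4}e^{-\pi x^2/2}$, $\|g\|\le1$ and $F(g)=F(-g)$. For $h=1_{B_R}g$, the triangle inequality gives
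$$\big\|F(h)^{1/2}-F(-h)^{1/2}\big\|\le2\|g\|_{B_R^c}=O(e^{-R^2}),$$
whereas $\|h-(-h)\|\to2\|g\|$ as $R\to\infty$. Taking $\Omega_1=B_R$ and $S=|B_R|$ proves the first assertion.

For the second, Lemma 8 provides $f$ with $\hat f(\xi)=e^{-i\pi\xi^2}$ on $[-R,R]$. By (2), the function $h_R=-i^{m/2}\,\overline{w_1}\,f^{\otimes m}$, which has area at most $1$, satisfies $1+\mathcal D_1h_R=0$ on $B_R$. Let $u$ be the indicator function of a unit cube $\Omega_1$. The holograms of $h_R+u$ and $h_R-u$ agree on $B_R$, so
$$\big\|F(h_R+u)^{1/2}-F(h_R-u)^{1/2}\big\|\le2\|\mathcal D_1u\|_{B_R^c}\to0\qquad(R\to\infty).$$
The two objects differ by $2u$ for every $R$. Hence the constant in (1) for $S=1$ cannot be bounded independently of $M$. ∎

## 5. Conclusions

We have shown that, under plane wave illumination, one near-field hologram determines every square-integrable object of finite area. The nonlinear problem is Lipschitz stable, with a constant that does not depend on the diameter, shape or position of the support. By Theorem 2(a), no weaker growth condition on the area suffices. In particular, it is not enough that the sample covers a vanishing fraction of the beam. The estimate also separates any finite number of scattering planes, so uniqueness survives when the projection approximation is replaced by the multislice model.

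The passage from compact support to finite area has a price. The theorem of [15] needs data only on an open set, while ours needs them outside a set of finite measure. Theorem 2(b) shows that no bounded detector suffices for the larger class. Unlike [15], we also do not treat distributional objects or Gaussian beams. Our proof requires a reference wave that does not decay, and we do not know whether the nonlinear result holds for a Gaussian probe.

The size of the stability constant is not settled either. For fixed $M$ and complete data, we have placed it between $\exp(c_mS^{2/m})$ and $\exp(CS^4)$ as $S\to\infty$. The upper bound comes from $n$ applications of the Turán–Nazarov inequality, each at a cost of $e^{Cn}$. If the total cost in Theorem 7 could be reduced to $e^{Cn}$, the bounds would match for $m=1$. Since the lower bound is already exponential, the results do not promise robust reconstruction of general objects of large area. They show that dispersing a sample over a wider field cannot, by itself, make the problem arbitrarily unstable.
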